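# Below Exponential Width, a Shallow Network Multiplies Hardly Better Than One Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one hidden layer can approximate $x_1\cdots x_d$ on $[1,k]^d$ in relative error. A single exponential neuron is correct up to a factor $S(k)^d$, where $S(k)$ is Specht's ratio, the best constant in the reverse AM–GM inequality. We prove that $e^{o(d)}$ neurons, with arbitrary continuous activations and unrestricted weights, still err by a factor $S(k)^{d-o(d)}$. Two hidden layers reach any fixed relative error with polynomial width. A similar collapse to one neuron holds for all symmetric polynomials with nonnegative coefficients and bounded individual degrees. On $[1,1+\delta]^d$, we show that a shallow network of polynomial width achieves a constant factor if and only if $\delta=O(\sqrt{\ln d/d})$. The main tool is a maximum principle for sums of ridge functions.

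## 1 Introduction

One hidden layer suffices to approximate every continuous function on a compact set (Pinkus, 1999), but the necessary width can be exponential in the dimension. A standard test of this cost is the product

$$p_d(x)=\prod_{i=1}^d x_i .$$

Shapira (2023) proved that ReLU networks of bounded depth need exponential width to approximate $p_d$ on $[-k,k]^d$, $k>1$, with constant absolute error. That proof counts linear pieces along the diagonal. It therefore applies equally to $(\frac1d\sum_i x_i)^d$, which depends on a single linear form. The obstruction it detects is the exponential size of the output, and it affects one and two hidden layers alike.

The same paper constructs shallow networks of width $d^{O(\varepsilon^{-3})}$ for the normalized product, and concludes that one and two hidden layers are not separated there. The construction in its appendix is carried out on $(e^{-C/d},1)^d$, where absolute and relative error agree up to constants.

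Relative error is unaffected by normalization, and it is the usual standard for multiplication. This suggests a question:

> *Can one hidden layer of moderate width find even the order of magnitude of a product of $d$ numbers from $[1,k]$?*

There is an obvious baseline. Replacing $\ln x$ by its chord on $[1,k]$ turns $p_d$ into one exponential neuron. This is correct up to a factor $S(k)^d$, where

$$S(k)=\frac{(k-1)\,k^{1/(k-1)}}{e\ln k}>1$$

is the supremum of the ratio of the arithmetic to the geometric mean on $[1,k]$ (Specht, 1960). For example, $S(2)=2/(e\ln 2)$.

Our contributions are the following.

- In Section 4 we show that **the baseline is essentially optimal until the width becomes exponential**.

  **Theorem 1 (informal; see Theorem 5).** *Fix $k>1$. Every shallow network of width $e^{o(d)}$ errs on $p_d$ by a factor of at least $S(k)^{d-o(d)}$. At polynomial width the factor is at least $S(k)^d/d^{O(\ln d)}$. Weights and continuous activations are unrestricted.*

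  This gives an exponential separation between one and two hidden layers. The result extends to symmetric targets (Theorem 8). For large $k$, the necessary width approaches $2^d$, even if an exponentially large factor is tolerated (Theorem 7).

- In Section 5 we give a converse. The optimal width for a constant factor on $[1,1+\delta]^d$, with $\delta$ bounded, is $e^{\Theta(d\delta^2)}$ up to powers of $d$. So **the side $C/d$ in Shapira's construction can be enlarged to order $\sqrt{\ln d/d}$, and no further**, at polynomial width and fixed relative error.

## 2 Preliminaries

### 2.1 Feedforward Neural Networks

Write $\mathcal M_n^L(\sigma)$ for the networks with $L$ hidden layers of width at most $n$, activation $\sigma$, and linear output. Our lower bounds hold for the class

$$\mathcal R_n=\Big\{\sum_{j=1}^n g_j(w_j\cdot x): w_j\in\mathbb R^d,\ g_j\in C(\mathbb R)\Big\},$$

which contains $\mathcal M_n^1(\sigma)$ for every continuous $\sigma$.

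We use one elementary interpolation fact. For $0<\theta\le1$, the piecewise linear interpolant of $e^t$ with node spacing $\theta$ lies between $e^t$ and $(1+\theta^2)e^t$. On an interval of length $T$, it is computed by at most $T/\theta+2$ ReLU neurons.

### 2.2 Approximation Complexity

For a positive target $P$ on a cube, the *distortion* of $f$ is

$$\Lambda(f)=\frac{\max f/P}{\min f/P}$$

if $f>0$ on the cube, and $\infty$ otherwise. When it is finite, we can rescale $f$ so that $P\le f\le\Lambda(f)P$. Relative error $\varepsilon<1$ implies distortion at most $(1+\varepsilon)/(1-\varepsilon)$. Unless stated otherwise, $P=p_d$, the cube is $[1,k]^d$, and $d\ge2$.

Put $\delta=k-1$ and $x_i=1+\delta u_i$, with $u\in Q=[0,1]^d$. Then

$$p_d(x)=k^{\sum_i u_i}\exp\Big(\sum_i\psi(u_i)\Big),\qquad \psi(t)=\ln(1+\delta t)-t\ln k. \tag{1}$$

The function $\psi$ vanishes at $0$ and $1$. Its maximum, attained where $1+\delta t=\delta/\ln k$, equals $\ln S(k)$. Since $\delta^2/k^2\le-\psi''\le\delta^2$,

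$$0\le\psi(t)\le\frac{\delta^2}{2}t(1-t),\qquad |\psi'|\le\delta^2,\qquad \frac{\delta^2}{8k^2}\le\ln S(k)\le\frac{\delta^2}{8}. \tag{2}$$

We write $B=d\ln S(k)$.

## 3 Related Work

**Approximating products.** Lin et al. (2017) and Rolnick and Tegmark (2018) study smooth networks whose width stays fixed as the error tends to zero. In that model $2^d$ neurons suffice, and they prove lower bounds by linear algebra on derivatives. Blanchard and Bennouna (2022) compute products with two hidden layers, as $\exp(\sum_i\ln x_i)$. Shapira (2023) treats fixed absolute error. Krishnan and Mossel (2026) give depth–width tradeoffs for exactly computing a product map on Boolean inputs. We know of no earlier superpolynomial lower bound for $p_d$ in relative error.

**Depth separations.** Exponential gaps between one and two hidden layers in $L^2$ are due to Eldan and Shamir (2016), Daniely (2017), Venturi et al. (2022) and Safran et al. (2025). These results use unbounded support or bounded weights. Safran (2026) avoids both, on a domain of exponential radius.

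The work closest to ours in method is Zhu and Ren (2026). They handle arbitrary ridge functions on a cube by integrating against a matrix of derivatives of a test function, to which each ridge contributes rank at most one. Their target oscillates and their error is measured in $L^2$. We use the same rank principle, which also underlies the partial derivative method of Nisan and Wigderson (1997). To reach relative error and the exact constant $S(k)$, we build tests that are nearly positive measures and chain many of them adaptively.

**Flattening.** Safran et al. (2019), Venturi et al. (2022) and Shapira (2023) remove a hidden layer by approximating the outer activation with a polynomial. The resulting exponent of $d$ depends on $\varepsilon$. We avoid this dependence by using Maurey's sampling argument, as in Barron (1993).

**Other tools.** Our cutoff functions are classical (Hörmander, 1983, Chapter 1). The rank bound for diagonally dominant matrices is the simplest case of those in Alon (2009). Our walk towards the vertices, with its square-root potential, adapts the polarizing walk of Chattopadhyay et al. (2019).

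## 4 The Inefficiency of Shallow Networks in Relative Error

By (1), the product divided by $k^{\sum u_i}$ equals $e^B$ at an interior point of $Q$ and equals $1$ at every vertex. We show that a narrow network cannot have such an interior peak.

To see why, suppose first that $F$ is a sum of $n$ exponentials. For any shifts $s^1,\dots,s^{n+1}$, the matrix $F(z+s^a-s^b)$ is singular and has constant diagonal $F(z)$. Some off-diagonal entry therefore has modulus at least $|F(z)|/n$. If every off-diagonal point is closer to the vertices than $z$ is, we can move to that entry and repeat.

For general ridge functions, only the derivatives span a small space. So we first express translations through derivatives, using kernels supported inside the cube. Let $\varphi$ be the centered Gaussian density with standard deviation $\tau$.

**Lemma 2.** *Let $R\ge\tau$ and $m=\lceil R^2/\tau^2\rceil$. There is $\rho\in C^{m-1}(\mathbb R)$, supported in $[-R,R]$, such that for all $|h|\le R/100$ the function $\rho_h=\sum_{j<m}h^j\rho^{(j)}/j!$ satisfies*

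$$\|\rho_h-\varphi(\cdot+h)\|_{L^1(\mathbb R)}\le30\,e^{-R^2/(40\tau^2)}.$$

*Proof.* Rescale so that $\tau=1$; then $R^2\le m\le2R^2$. Convolve the indicator of $[-3R/4,3R/4]$ with $m$ uniform densities on $[-R/(4m),R/(4m)]$. The result $\chi$ is supported in $[-R,R]$, equals $1$ on $[-R/2,R/2]$, and satisfies $|\chi^{(a)}|\le(4m/R)^a$ for $a<m$. Take $\rho=\chi\varphi$.

Cauchy's estimate on a circle of radius $R/50$ gives

$$\frac{|h|^j|\varphi^{(j)}(y)|}{j!}\le2^{-j}\max_{|\zeta|=R/50}|\varphi(y+\zeta)|.$$

This maximum is at most $e^{R^2/5000}$ for every real $y$, and at most $e^{-0.115R^2}$ for $|y|\ge R/2$.

For $|y|<R/2$, the value $\rho_h(y)$ is a Taylor sum for $\varphi(y+h)$. Its error is at most $2^{1-m}e^{R^2/5000}\le2e^{-R^2/2}$. For $R/2\le|y|\le R$, Leibniz's rule gives

$$|\rho_h(y)|\le e^{4m|h|/R}\cdot2e^{-0.115R^2}\le2e^{-0.035R^2}.$$

Finally, $\varphi(\cdot+h)$ has mass at most $2e^{-0.12R^2}$ on $|y|\ge R/2$. The total error is at most $6Re^{-0.035R^2}\le30e^{-R^2/40}$. ∎

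Now fix $A\ge1$ and a function $F(u)=e^{w_0\cdot u}\sum_{j=1}^n g_j(w_j\cdot u)$ with continuous $g_j$. Set

$$\eta=\frac1{2d^2},\qquad \tau=\frac1{100Ad^3},\qquad N=\Big\lfloor\frac{nd}{\tau^2}\Big\rfloor+1,\qquad E=e^{-Ad}\max_Q|F|,$$

and let $Q_\eta=[\eta,1-\eta]^d$. We measure the size of $F$ near $z$ by

$$U(z)=|G(z)|+2E,\qquad G(z)=\int_QF(y)\prod_i\varphi(z_i-y_i)\,dy.$$

**Lemma 3 (Exchange).** *Let $R_i\in[\eta/2,1/2]$. Let $t^1,\dots,t^N\in\prod_i[R_i,1-R_i]$, and let $s^1,\dots,s^N$ satisfy $|s_i^a|\le R_i/100$. Then there are $a\ne b$ with*

$$U(t^a+s^a)\le N\,U(t^b+s^a).$$

*Proof.* Let $\rho_i$ and $m_i$ come from Lemma 2 with radius $R_i$, and define

$$H_{ab}=\int F(y)\prod_i(\rho_i)_{s_i^a}(t_i^b-y_i)\,dy.$$

The integrand vanishes outside $Q$. Since $R_i/\tau\ge25Ad$, each factor is within $\epsilon_1=30e^{-15A^2d^2}$ in $L^1$ of the corresponding Gaussian. The product is then within $(1+\epsilon_1)^d-1\le2d\epsilon_1\le e^{-Ad}$ of the product of the Gaussians. Hence

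$$|H_{ab}-G(t^b+s^a)|\le E. \tag{3}$$

Suppose the $g_j$ are smooth. Integration by parts gives

$$H_{ab}=\int\Big(\sum_{\alpha:\ \alpha_i<m_i}\frac{(s^a)^\alpha}{\alpha!}\,\partial^\alpha F(y)\Big)\prod_i\rho_i(t_i^b-y_i)\,dy.$$

For every $a$, the bracket lies in the span of the functions $e^{w_0\cdot y}g_j^{(r)}(w_j\cdot y)$ with $j\le n$ and $0\le r\le d/(4\tau^2)$. Thus $\operatorname{rank}H\le nd/\tau^2<N$, and $\det H=0$. Approximating the $g_j$ uniformly on compact intervals shows that $\det H=0$ for continuous $g_j$ too.

A singular matrix is not strictly diagonally dominant, so some row has $|H_{aa}|\le\sum_{b\ne a}|H_{ab}|$. By (3), some $b\ne a$ satisfies

$$|G(t^a+s^a)|\le(N-1)|G(t^b+s^a)|+NE.$$

Add $2E$ to both sides and use $N\ge2$. ∎

To measure distance from the vertices, put $v(t)=\sqrt{t(1-t)}$ and $V(z)=\sum_i v(z_i)$.

**Theorem 4 (Maximum principle).** *There is an absolute constant $C_1$ with the following property. For every $z\in Q_\eta$ and $T\ge C_1\ln N$, there is $z'\in Q_\eta$ with*

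$$V(z')\le T\qquad\text{and}\qquad U(z)\le N^{C_1\ln(2+d/T)}\,U(z').$$

*Proof.* Suppose $V(z)>T$. Put $r_i=\min(z_i,1-z_i)$, and call $i$ active if $r_i\ge2\eta$. The inactive coordinates contribute at most $d\sqrt{2\eta}=1$ to $V(z)$. So the active ones contribute some $V_*\ge V(z)/2$.

Choose $s^1,\dots,s^N$ at random. On active coordinates take $s_i^a=\pm r_i/200$ with independent fair signs, and elsewhere take $s_i^a=0$. Every point $z+s^a-s^b$ lies in $Q_\eta$.

Fix $a\ne b$ and let $\Delta_i=v(z_i+s_i^a-s_i^b)-v(z_i)$. These variables are independent, and $|\Delta_i|\le v(z_i)$. An active coordinate moves by each of $\pm r_i/100$ with probability $1/4$, and otherwise stays fixed. On the interval it can reach, $v''=-1/(4v^3)\le-1/(5r_i^{3/2})$. Therefore

$$\mathbb E\Delta_i\le-\frac14\Big(\frac{r_i}{100}\Big)^2\frac1{5r_i^{3/2}}\le-c_0v(z_i),\qquad c_0=5\cdot10^{-6}.$$

Since $v^2\le v/2$, Hoeffding's inequality gives

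$$\Pr\Big[\sum_i\Delta_i>-c_0V_*/2\Big]\le e^{-c_0^2V_*/4}\le e^{-c_0^2T/8}<N^{-2}$$

when $C_1$ is large. We can thus fix the shifts so that

$$V(z+s^a-s^b)\le(1-c_0/4)V(z)\qquad\text{for all }a\ne b.$$

Apply Lemma 3 with $R_i=r_i/2$ and $t^a=z-s^a$. It shows that $U\ge U(z)/N$ at one of these points. Move there and repeat. Initially $V\le d$, so we reach $V\le T$ within $C_1\ln(2+d/T)$ steps. ∎

To apply this, we compare $U$ with the target. Suppose $e^\Psi\le F\le\Lambda e^\Psi$ on $Q$, where $0\le\Psi\le Ad$ and $\Psi$ is $A$-Lipschitz in the $\ell_1$ norm. Then

$$\tfrac12e^{\Psi(z)-A}\le U(z)\le4\Lambda e^{\Psi(z)+A}\qquad(z\in Q_\eta). \tag{4}$$

Indeed, the box $z+[-\eta,\eta]^d$ lies in $Q$, and on it $|\Psi-\Psi(z)|\le A$. The Gaussian mass outside this box is at most $2de^{-\eta^2/(2\tau^2)}\le e^{-Ad}$. The outside therefore contributes at most $E$ to $G(z)$, and $E\le\Lambda$.

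**Theorem 5.** *Let $1<k\le k_0$ and $B=d\ln S(k)$.*

1. *One exponential neuron has distortion $e^B$. A shallow ReLU network of width at most $d\ln k+2$ has distortion at most $2e^B$.*
2. *There is $C=C(k_0)$ such that every $f\in\mathcal R_n$ satisfies*

$$\ln\Lambda(f)\ \ge\ B-C\ln(nd)\,\ln\Big(2+\frac{B}{\ln(nd)}\Big).$$

*Proof.* For part 1, take $k^{\sum u_i}$ in (1). For ReLU, interpolate the exponential with spacing $1$.

For part 2, assume $p_d\le f\le\Lambda p_d$ and set

$$F(u)=k^{-\sum u_i}f(\mathbf 1+\delta u),\qquad \Psi(u)=\sum_i\psi(u_i),\qquad A=k_0^2.$$

By (1) and (2), the estimate (4) applies. With $\ell=\ln(nd)$, we have $\ell\le\ln N\le C\ell$.

Let $z$ be the point of $Q_\eta$ nearest to the maximizer of $\Psi$, so that $\Psi(z)\ge B-A$. Apply Theorem 4 with $T=C_1\max(1,\delta^{-2})\ln N$. By (2),

$$\Psi(z')\le\frac{\delta^2}2\sum_iv(z_i')^2\le\frac{\delta^2T}4\le C\ell,\qquad \frac dT\le\frac{d\delta^2}{\ell}\le\frac{8k_0^2B}{\ell}.$$

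Using (4) at both $z$ and $z'$ gives

$$\tfrac12e^{B-2A}\le N^{C_1\ln(2+8k_0^2B/\ell)}\cdot4\Lambda e^{C\ell+A}.$$

Take logarithms. The additive constants are absorbed because $\ell\ge\ln2$. ∎

### Discussion

For fixed $k$ and $\ln n=o(d)$, the subtracted term in Theorem 5 is $o(d)$. For polynomial $n$ it is $O(\ln^2d)$. This proves Theorem 1.

Since $p_d\ge1$ on $[1,k]^d$, absolute error $1/2$ implies distortion at most $3$. So the exponential growth in Shapira's one-hidden-layer bound holds for every continuous activation, with unrestricted weights.

A second hidden layer removes the obstruction. The next construction is that of Blanchard and Bennouna (2022), with the error measured multiplicatively.

**Proposition 6.** *For $0<\varepsilon<1$, some $f\in\mathcal M_n^2(\mathrm{ReLU})$ with $n=O(d+d^{3/2}\varepsilon^{-1/2}\ln k)$ has $\Lambda(f)\le e^{2\varepsilon}$.*

*Proof.* Interpolate each $\ln x_i$ at the nodes $e^{j\theta}$, where $\theta=\sqrt{\varepsilon/d}$. Each interpolant lies below $\ln x_i$ by at most $(e^\theta-1)^2/8\le\varepsilon/d$. Feed their sum into the interpolant of $e^t$ on $[0,d\ln k]$ with spacing $\sqrt\varepsilon$. ∎

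On large cubes, the $2^d$ smooth neurons of Lin et al. (2017) are nearly necessary even for a very crude estimate. The proof is in Appendix B.

**Theorem 7.** *For all $\lambda\ge1$ and $\epsilon\in(0,1)$ there is $k_1$ such that, for each $k\ge k_1$ and all sufficiently large $d$, every $f\in\mathcal R_n$ with $\Lambda(f)\le\lambda^d$ has $n\ge(2-\epsilon)^d$.*

Finally, the collapse to one neuron is a general property of symmetric targets. The proof is in Appendix C.

**Theorem 8.** *For all $A\ge1$ and $\epsilon>0$ there are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $P:Q\to(0,\infty)$ be invariant under permutations of the coordinates, with $\ln P$ being $A$-Lipschitz in $\ell_1$. Put*

$$D(P)=\max\Big\{\frac{P(u)}{P(u')}:\ \sum_iu_i=\sum_iu_i'\Big\}.$$

*Then one ridge function $g(\sum_iu_i)$ has distortion at most $D(P)$. Every $f\in\mathcal R_n$ with $n\le e^{cd}$ has distortion at least $e^{-\epsilon d}D(P)$.*

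Consider a nonzero symmetric polynomial with nonnegative coefficients and degree at most $r$ in each variable. On $[1,k]^d$ it satisfies $0\le\partial_i\ln P\le r$. After rescaling the cube, Theorem 8 applies with $A=\max(1,r\delta)$. This covers all elementary symmetric polynomials.

## 5 Fast Approximation Using Shallow Networks on Small Cubes

Theorem 5 leaves room for a gain that grows with the width.

> *How many neurons suffice to improve on the single neuron by a prescribed factor?*

**Theorem 9.** *Let $1<k\le k_0$, $0\le\gamma\le B$, $0<\varepsilon<1$, and $\sigma\in\{\exp,\mathrm{ReLU}\}$. There is $f\in\mathcal M_n^1(\sigma)$ with*

$$\Lambda(f)\le(1+\varepsilon)e^{B-\gamma},\qquad n\le(e^\gamma d/\varepsilon)^{C},$$

*where $C$ depends only on $k_0$.*

The complete proof is in Appendix A.

**Proof Sketch.** We keep the factor $k^{\sum u_i}$ in (1) exactly, since multiplying an exponential network by it costs no neurons. Each remaining factor $e^{\psi(u_i)}$ is $1+O(\delta^2)$, whereas $x_i$ is only $1+O(\delta)$. A product of $O(\gamma/\delta^2)$ such factors expands into exponentials with total coefficient mass $(e^\gamma/\varepsilon)^{O(1)}$. We sample from this expansion and interpolate each sampled exponential in relative error.

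Theorems 5 and 9 together locate two thresholds.

**Corollary 10.**

1. *For fixed $k>1$, $\big(\inf_{f\in\mathcal R_n}\Lambda(f)\big)^{1/d}\to S(k)$ if and only if $\ln n=o(d)$.*
2. *Fix $\Lambda_0>1$ and $k_0$. Let $n^*$ be the least width achieving distortion at most $\Lambda_0$ on $[1,1+\delta]^d$, where $0<\delta\le k_0-1$. For ReLU networks, exponential networks and $\mathcal R_n$ alike,*

$$\ln(dn^*)=\Theta(d\delta^2+\ln d).$$

*In particular, $n^*$ is polynomial in $d$ if and only if $\delta=O(\sqrt{\ln d/d})$.*

*Proof.* In part 1, sufficiency is Theorem 5. If $\ln n\ge\alpha d$ along a subsequence, apply Theorem 9 with $\varepsilon=1/2$ and $\gamma=\min(B,\alpha d/(2C))$.

In part 2, $B=\Theta(d\delta^2)$ by (2). Theorem 9 with $\gamma=B$ gives the upper bound. For the lower bound, put $y=B/\ln(dn^*)$. Theorem 5 gives $y\le\log_2\Lambda_0+C\ln(2+y)$, so $y$ is bounded. Also $\ln(dn^*)\ge\ln d$. ∎

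## 6 Conclusion

**One layer versus two.** In relative error, the product separates one hidden layer from two on every fixed cube $[1,k]^d$. Subexponential width leaves the distortion at $S(k)^{d-o(d)}$. A second layer brings it to $1+\varepsilon$ with polynomial width.

**The source of the difficulty.** Distortion does not change when the target is normalized, so this obstruction does not come from a large Lipschitz constant. It is governed by $d\ln S(k)$, the largest gap between $\ln p_d$ and its affine interpolant at the vertices.

**What remains open.** For $d^{C}\le n\le e^B$, the best possible reduction in $\ln\Lambda$ lies between constant multiples of $\ln n$ and $\ln n\cdot\ln(2+B/\ln n)$. We do not know whether the extra logarithm is needed. We have also not determined the constant in the exponent $\Theta(d\delta^2)$.

## A Proof of Theorem 9

Constants in this appendix depend only on $k_0$. Put $d'=\lceil\gamma/\ln S(k)\rceil\le d$. By (2), $d'\delta^2\le C(\gamma+1)$. Define

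$$K(u)=k^{\sum_{i\le d}u_i},\qquad H(u)=\prod_{i\le d'}e^{\psi(u_i)}\ge1.$$

Then $KH\le p_d\le e^{B-\gamma}KH$. Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, it suffices to find $f$ with $|f-KH|\le\varepsilon K/3$ on $Q$.

### A.1 Expansion in Exponentials

Substitute $y=(5/4)^t-1$, which maps $[0,1]$ onto $[0,1/4]$. The inverse $t=\ln(1+y)/\ln(5/4)$ is holomorphic for $|y|<1$, and $|t|\le7$ for $|y|\le3/4$. Since $\ln k=\delta+O(\delta^2)$, on this disc

$$|(1+\delta t)k^{-t}-1|\le C\delta^2.$$

By Cauchy's estimate, $e^{\psi(t)}=\sum_jh_jy^j$ with $\sum_j|h_j|2^{-j}\le1+C\delta^2$. Multiplying these series, with $y_i=(5/4)^{u_i}-1$, gives

$$H=\sum_\alpha c_\alpha y^\alpha,\qquad \sum_\alpha|c_\alpha|2^{-|\alpha|}\le M_0:=e^{C(\gamma+1)}.$$

Let $J=\lceil\log_2(9M_0/\varepsilon)\rceil$. Discarding the terms with $|\alpha|>J$ changes $H$ by at most $M_02^{-J}\le\varepsilon/9$. Expand the remaining terms by the binomial theorem:

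$$H_J(u)=\sum_{\kappa\in\mathbb Z_{\ge0}^d,\ |\kappa|\le J}a_\kappa(5/4)^{\kappa\cdot(u-\mathbf 1)}.$$

The coefficient mass satisfies

$$M:=\sum_\kappa|a_\kappa|\le\sum_{|\alpha|\le J}|c_\alpha|(9/4)^{|\alpha|}\le M_0(9/2)^J.$$

Thus $M\le(e^\gamma d/\varepsilon)^C$. Also $M\ge8/9$, because $H_J\ge8/9$.

### A.2 Exponential Networks

On $Q$, each function $(5/4)^{\kappa\cdot(u-\mathbf 1)}$ takes values in $(0,1]$ and is $J$-Lipschitz in $\ell_\infty$. Draw $m$ independent indices with probabilities $|a_\kappa|/M$. Let $\widehat H$ be the average of the corresponding functions $M\operatorname{sgn}(a_\kappa)(5/4)^{\kappa\cdot(u-\mathbf 1)}$.

Take a grid in $Q$ of mesh $\varepsilon/(36MJ)$. By Hoeffding's inequality and a union bound, some sample of size

$$m=O\big(M^2\varepsilon^{-2}d\ln(2+MJ/\varepsilon)\big)$$

has $|\widehat H-H_J|\le\varepsilon/18$ on the grid. The Lipschitz bound then gives $|\widehat H-H_J|\le\varepsilon/9$ on $Q$.

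Now $K\widehat H=\sum_{j\le m}\pm e^{w_j\cdot u+b_j}$ is an exponential network within $2\varepsilon K/9$ of $KH$. It satisfies

$$\sum_je^{w_j\cdot u+b_j}\le MK(u),\qquad \|w_j\|_1\le d\ln k+J.$$

### A.3 ReLU Networks

Interpolate each exponential with spacing $\theta=\sqrt{\varepsilon/(9M)}$. The added error is at most $\theta^2MK=\varepsilon K/9$. The width is at most $m\big((d\ln k+J)/\theta+2\big)\le(e^\gamma d/\varepsilon)^C$. ∎

## B Proof of Theorem 7

Here we need translations that reach the boundary of the cube, and Gamma distributions provide them.

Choose $\alpha\in(0,1/2)$ with $2^{1-H_2(\alpha)}>2-\epsilon$, where $H_2$ is the binary entropy. Put $b=(k-1)/20$, and take $k$ so large that $b^{\alpha/2}\ge5\lambda$. Assume $p_d\le f\le\lambda^dp_d$, and set

$$m=\lceil d\ln(4\lambda k)\rceil,\qquad \theta=b/m.$$

Let $\nu_j$ be the Gamma distribution with shape $j$ and scale $\theta$, and let $\nu_0$ be the point mass at $0$. The operator $\mathcal D=1+\theta\partial$ satisfies $\mathcal D\nu_j=\nu_{j-1}$ in the sense of distributions. Write $\bar\nu_j$ for the restriction of $\nu_j$ to $[0,19b]$.

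Convolve the indicator of $(-\infty,19.5b]$ with $m+1$ centered uniform densities of length $b/(m+1)$. The result $\chi\in C^m$ equals $1$ up to $19b$ and vanishes beyond $20b$. It satisfies $|\chi^{(a)}|\le(4/\theta)^a$ for $a\le m$. For $s,t\in\{0,1\}$, define

$$\mu_{st}=\mathcal D^{ms}(\chi\nu_{m(1+t)}).$$

For $j\ge m$, Leibniz's rule reads

$$\mathcal D^m(\chi\nu_j)=\sum_{a=0}^m\binom ma\theta^a\chi^{(a)}\nu_{j-m+a}.$$

So each $\mu_{st}$ is a signed measure on $[0,k-1]$. Markov's inequality for $e^{y/(2\theta)}$ bounds its distance from a positive measure in total variation norm:

$$\|\mu_{st}-\bar\nu_{m(1+t-s)}\|\le5^m\,\nu_{2m}\big((19b,\infty)\big)\le(20e^{-19/2})^m\le e^{-m}. \tag{5}$$

For $s,t\in\{0,1\}^d$, let

$$H_{st}=\int f(\mathbf 1+y)\,d\Big(\bigotimes_i\mu_{s_it_i}\Big)(y).$$

Moving the derivatives onto $f$, as in Lemma 3, gives $\operatorname{rank}H\le n(md+1)$. By (5), replacing every $\mu_{s_it_i}$ with $\bar\nu_{m(1+t_i-s_i)}$ changes an entry by at most $(\lambda k)^d\,2de^{-m}\le1$.

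For large $d$, the law of large numbers gives $b\le\int(1+y)\,d\bar\nu_m\le2b$. Also $\int(1+y)\,d\bar\nu_0=1$ and $\int(1+y)\,d\bar\nu_{2m}\le3b$. Hence $H_{ss}\ge b^d-1$. If $s$ and $t$ have equal Hamming weight and Hamming distance $2j\ge\alpha d$, then

$$|H_{st}|\le\lambda^d(2b)^{d-2j}(3b)^j+1\le(2\lambda b)^db^{-\alpha d/2}+1\le(2b/5)^d+1.$$

The Gilbert–Varshamov bound gives $2^{(1-H_2(\alpha))d}$ binary words at pairwise distance at least $\alpha d$. At least a fraction $1/(d+1)$ of them have the same weight. In the principal submatrix indexed by these words, the off-diagonal entries of each row have absolute sum at most $(4b/5)^d+2^d<b^d-1$. This submatrix is therefore nonsingular, and

$$n\ge\frac{2^{(1-H_2(\alpha))d}}{(d+1)(md+1)}\ge(2-\epsilon)^d$$

for large $d$. ∎

## C Proof of Theorem 8

For the upper bound, take $g(t)=\max\{P(u):\sum_iu_i=t\}$ on $[0,d]$. It is continuous because $\ln g$ is $A$-Lipschitz, and $P\le g(\sum_iu_i)\le D(P)P$.

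For the lower bound, normalize $\Psi=\ln P$ so that $\min\Psi=0$, and assume $P\le f\le\Lambda P$. We use the notation of Section 4 with $F=f$, so (4) holds. Fix a small $h\in(0,1/10)$. Below, $O(\cdot)$ hides absolute constants, and $d$ is large in terms of $h$ and $A$.

Let $\mu_y$ be the empirical distribution of the coordinates of $y$, and let $W_1$ be the Wasserstein distance. By symmetry of $\Psi$,

$$|\Psi(y)-\Psi(y')|\le Ad\,W_1(\mu_y,\mu_{y'}). \tag{6}$$

Call an event *likely* if it fails with probability at most $e^{-c_hd}$, where $c_h>0$ depends only on $h$. For example, take at least $d/2$ independent samples from any law on $[-1,1]$. It is likely that their empirical distribution is within $O(h)$ of that law in $W_1$. This follows from Hoeffding's inequality with tolerance $h^2$, applied to $O(1/h)$ intervals of length at most $h$.

We will need at most $N^{C(h)}$ likely events. If $n\le e^{cd}$ and $c$ is small in terms of $h$, they hold simultaneously with positive probability.

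Take $u,u'$ attaining $D(P)$, and apply $t\mapsto2h+(1-4h)t$ to all their coordinates. The new points lie in $[2h,1-2h]^d$, have a common mean $\bar u$, and satisfy

$$\Psi(u)-\Psi(u')\ge\ln D(P)-4Ahd. \tag{7}$$

We now carry a large value of $U$ from points distributed like $u$ to a point distributed like $u'$.

### C.1 Moving to the Diagonal

Put $\theta=h/100$, and choose $q$ with $((1-\theta)^2+\theta^2)^q\le h^4$. Draw $N^q$ points $X^j$, with all coordinates independent and distributed as $\mu_u$.

Given any $N$ points $y^a\in[2h,1-2h]^d$, apply Lemma 3 with $R_i=h$, $s^a=\theta y^a$ and $t^a=(1-\theta)y^a$. It gives $a\ne b$ with

$$U\big((1-\theta)y^b+\theta y^a\big)\ge N^{-1}\min_jU(y^j).$$

Split the $X^j$ into groups of $N$, replace each group by such a combination, and repeat. After $q$ rounds one point $z\in[2h,1-2h]^d$ remains, and

$$U(z)\ge N^{-q}\min_jU(X^j).$$

The point $z$ is a convex combination of $2^q$ distinct samples, whose squared weights sum to at most $h^4$. At most $N^{q2^q}$ combinations are possible. For each fixed combination, the coordinates are independent, with mean $\bar u$ and variance at most $h^4$. So it is likely to lie within $2h^2d$ of $\bar u\mathbf 1$ in $\ell_1$.

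Fix the samples so that this holds for every possible combination, and so that $W_1(\mu_{X^j},\mu_u)=O(h)$ for every $j$. Then (4) and (6) give

$$U(z)\ge\tfrac12N^{-q}e^{\Psi(u)-O(Ahd)-A}. \tag{8}$$

Moreover, $|z_i-\bar u|\le h/2$ outside a set $I$ of at most $4hd$ coordinates.

### C.2 Moving Away from the Diagonal

This step uses a discrete form of the embedding of Skorokhod (1965). Draw a sample from $\mu_{u'}$, subtract $\bar u$, and round without bias to a neighboring multiple of $h$. The resulting law $\nu$ has mean zero and finite support, and $\bar u+\operatorname{supp}\nu\subset[h,1-h]$. It is therefore a mixture of mean-zero laws on pairs $\{\alpha,\beta\}\subset\operatorname{supp}\nu$, where $\alpha<0<\beta$ or $\alpha=\beta=0$.

Let $\kappa=h/400$. Consider the walk from $0$ with increments $-\kappa,0,\kappa$, taken with probabilities $\frac14,\frac12,\frac14$. Stop it when it hits a random pair drawn from this mixture. Its final position has law $\nu$. Choose $q'=q'(h)$ so that, for every pair, the walk stops within $q'$ steps with probability at least $1-h$.

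Draw an independent pair for each $i\notin I$. Also draw independent uniform vectors $\xi^{l,a}\in\{0,1\}^d$ for $l\le q'$ and $a\le N$. Start at $z$. In round $l$, set $s_i^a=\kappa\xi_i^{l,a}$ if $i\notin I$ and the displacement of coordinate $i$ has not yet hit its pair. Otherwise set $s_i^a=0$. The current point $y$ then moves to $y+s^a-s^b$ for some $a\ne b$.

There are at most $N^{2q'}$ sequences of choices $(a,b)$. For each fixed sequence, the displacements outside $I$ are independent copies of the stopped walk at time $q'$. So it is likely that the endpoint $z'$ satisfies $W_1(\mu_{z'},\mu_{u'})=O(h)$. Fix the randomness so that this holds for all sequences.

Every visited point lies in $[h/2,1-h/2]^d$. In each round we can therefore choose $(a,b)$ by Lemma 3, with $R_i=h/4$ and $t^a=y-s^a$. This gives $U(z)\le N^{q'}U(z')$. By (4) and (6),

$$U(z)\le4\Lambda N^{q'}e^{\Psi(u')+O(Ahd)+A}.$$

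Combining this with (7) and (8),

$$\ln\Lambda\ge\ln D(P)-O(Ahd)-(q+q')\ln N-2A-\ln8.$$

Choose $h$ small in terms of $\epsilon/A$, then $c$ small, and finally $d_0$ large. The total loss is then at most $\epsilon d$. ∎
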